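\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wg}{\tilde w}

\title{Convergence of Fed+: A Short Proof via a Party-Weighted Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem for Fed+, the robust and personalized federated learning method of Kundu, Yu, Wynter and Lim. The original proof takes the $\mathcal O(1/t)$ rate for convex losses from the theory of alternating minimization, which relies on a compact level set and a nonlinear recurrence. We obtain it from a telescoping sum. If each party is weighted according to its number of local steps, then the squared distance to a solution falls in every round by at least the remaining optimality gap. The argument uses only elementary convexity. It also removes the compactness assumption and gives an explicit constant that improves with the amount of local work.
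\end{abstract}

\section{Introduction}

In federated learning, several parties train on private data and communicate through an aggregator. In the Fed+ method of \citet{kundu}, each party keeps a model of its own, tied to a global model by a convex and possibly non-smooth penalty. In each round the aggregator minimizes this penalty exactly, and each active party $k$ takes $E_k$ gradient steps.

The main theorem of that paper, its Theorem~1, has three conclusions. The local gradients vanish in mean square, the federated objective decreases to a limit, and for convex losses it reaches its minimum at rate $\mathcal O(1/t)$. The first two follow from the descent property of gradient steps. The substance is in the third, for which the paper refers to Theorem~3.7 of \citet{beck}. That result concerns exact minimization over both blocks of variables. The parties in Fed+ do not minimize exactly, so a complete proof along these lines has to reopen Beck's analysis and adapt it.

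We replace that analysis by two inequalities, one for a party and one for the aggregator. Each takes a few lines to prove. When they are added, a quadratic term cancels and the remainder telescopes.

This note contributes (i) a complete proof of the theorem that needs no subdifferential calculus, gradient mapping, bound on the iterates or nonlinear recurrence; (ii) an explicit rate that holds without compactness; and (iii) as by-products, convergence of the models themselves and a rate under random participation.

\section{Related Work}

\citet{beck} proved the $\mathcal O(1/t)$ rate for exact two-block minimization on a compact level set. \citet{hong} treated a wide family of block methods in three stages: a sufficient decrease estimate, a bound on the gap through the radius of the level set, and the solution of a quadratic recurrence. \citet{hausner} studied inexact alternating minimization with quadratic coupling. They carry the inner errors as additive terms and assume quadratic growth.

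Telescoping a squared distance is the classical way to analyze the proximal gradient method \citep{fista}. \citet{mairal} used it for strongly convex surrogates, and \citet{leger} obtained rates for alternating minimization from the five-point property of Csisz\'ar and Tusn\'ady. In these results the subproblems are solved exactly. The closest earlier argument is the gradient sliding analysis of \citet[Propositions~1 and~2]{lan}. It unrolls a warm-started inner loop and produces a difference of distances multiplied by $(1-P)^{-1}$, where $P$ is the product of the inner contraction factors. Lan's method has one inner loop for the whole variable and averages its inner iterates.

Our Proposition~\ref{prop:party}(b) is Lan's unrolling idea, with monotonicity taking the place of averaging. Proposition~\ref{prop:agg} is a form of the tangent inequality for a Moreau envelope \citep{moreau}. For the two non-convex conclusions we condense the descent argument of \citet{kundu}. Block-weighted norms, and our treatment of sampling, are familiar from randomized coordinate descent \citep{nesterov}. What we add is the observation that the unrolling can be done party by party, each with its own weight, and that the term left over is exactly the one the aggregator's inequality absorbs. None of the results above is assumed in our proofs.

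\section{Illustration of the Need for Weights}

With unequal numbers of local steps, the ordinary distance to a solution can increase. Take two parties with scalar losses $f_1(w)=-4w$ and $f_2(w)=4w$. Let party $k$ take gradient steps with stepsize $1/2$ on $f_k(w)+\frac12(w-\wg)^2$, where $\wg$ is the mean of the two models at the start of the round. The federated objective is $\frac18(w_1-w_2-8)^2-8$, so $(20,12)$ is a minimizer.

Start at $(0,0)$, and let the first party take one step and the second take two. The round ends at $(2,-3)$, and the squared distance to $(20,12)$ rises from $544$ to $549$. The parties have covered $1/2$ and $3/4$ of the way to their local minimizers. If we weight the two coordinates by the reciprocals $2$ and $4/3$, the squared distance falls instead, from $992$ to $948$. We will see that weights of this form work for all smooth convex losses.

\section{The Fed+ Framework}

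\subsection{Problem Formulation}

There are $N$ parties, with losses $f_k:\RR^d\to\RR$ and models $W=(w_1,\dots,w_N)$. Fix $\sigma>0$ and a convex function $\Psi:\RR^d\to[0,\infty]$ that is not identically infinite. For a global model $\wg$ and personal components $\Theta=(\theta_1,\dots,\theta_N)$, put
\[
H_\sigma(W,\Theta,\wg)=\frac1N\sum_{k=1}^N\Big[f_k(w_k)+\Psi(\theta_k)+\frac\sigma2\|w_k-\wg-\theta_k\|^2\Big],
\qquad
F_\sigma(W)=\inf_{\Theta,\wg}H_\sigma(W,\Theta,\wg).
\]
The federated objective $F_\sigma$ is finite everywhere. Norms are Euclidean, and $\|W\|^2=\sum_k\|w_k\|^2$.

\subsection{The Fed+ Algorithm}

We use the setting of the original theorem: gradients are exact, each party resumes from its own last model, and aggregation is over all $N$ stored models. As there, the minimizers that the algorithm calls for are assumed to exist. Fix a learning rate $\eta>0$ and integers $E_k\ge1$, and let $\kappa=1/(1+\eta\sigma)$.

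Initially $w_k^0=\wg^0$, and $\theta_k^0$ minimizes $\Psi(\theta)+\frac\sigma2\|\theta\|^2$. Round $t=0,1,\dots$ has two stages.
\begin{enumerate}
\item A set $S^t$ of parties is drawn. Each $k\in S^t$ obtains $w_k^{t+1}$ from $w_k^t$ by $E_k$ repetitions of
\begin{equation}\label{eq:step}
w\ \mapsto\ w^+=\kappa\,[w-\eta\nabla f_k(w)]+(1-\kappa)\,[\wg^t+\theta_k^t].
\end{equation}
The other parties keep their models.
\item The pair $(\Theta^{t+1},\wg^{t+1})$ is chosen to minimize $H_\sigma(W^{t+1},\cdot,\cdot)$.
\end{enumerate}
\citet{kundu} describe the second stage as robust aggregation followed by a proximal step. The former minimizes over $\wg$ after eliminating $\Theta$, and the latter recovers the minimizing $\Theta$.

The functions on which the parties work in round $t$ are
\[
F_k^t(w)=f_k(w)+\frac\sigma2\|w-\wg^t-\theta_k^t\|^2,
\qquad
H^t(W)=H_\sigma(W,\Theta^t,\wg^t)=\frac1N\sum_k\big[F_k^t(w_k)+\Psi(\theta_k^t)\big].
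\]
Put $t_0=0$ if $\Psi$ is minimized at the origin, as it is in all the proposed variants of Fed+, and $t_0=1$ otherwise. In the first case $\Theta^0=0$, and the initial pair already minimizes $H_\sigma(W^0,\cdot,\cdot)$. Hence
\begin{equation}\label{eq:touch}
F_\sigma\le H^t\quad\text{for all }t,
\qquad
F_\sigma(W^t)=H^t(W^t)\quad\text{for }t\ge t_0.
\end{equation}

\subsection{Convergence Analysis of Fed+}

The standing hypotheses are those of the original theorem.

\begin{ass}\label{ass}
Every $f_k$ has an $L_f$-Lipschitz gradient, $\eta=1/L_f$, and $H_\sigma$ is bounded below. Given the earlier rounds, every party belongs to $S^t$ with the same probability $p>0$.
\end{ass}

Write $L=L_f+\sigma$, so that $\kappa=L_f/L$. For $U=(u_1,\dots,u_N)$, define the weights and the weighted squared distance
\[
c_k=\frac{\sigma}{1-\kappa^{E_k}},
\qquad
D_U(W)=\frac1{2N}\sum_k c_k\|w_k-u_k\|^2 .
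\]
The first proposition describes what a party achieves in one round.

\begin{prop}\label{prop:party}
Let Assumption~\ref{ass} hold and let $k\in S^t$.
\begin{itemize}
\item[(a)] $F_k^t(w_k^{t+1})\le F_k^t(w_k^t)-\frac1{2L}\|\nabla F_k^t(w_k^t)\|^2$.
\item[(b)] If $f_k$ is convex, then for every $u\in\RR^d$,
\[
F_k^t(w_k^{t+1})-F_k^t(u)+\frac\sigma2\|w_k^t-u\|^2
\ \le\ \frac{c_k}2\Big(\|w_k^t-u\|^2-\|w_k^{t+1}-u\|^2\Big).
\]
\end{itemize}
\end{prop}

The quadratic term on the left of (b) does not depend on $E_k$. Its average over the parties bounds the error made by freezing the aggregator's variables.

\begin{prop}\label{prop:agg}
For every $t\ge t_0$ and every $U$,
\[
H^t(U)\ \le\ F_\sigma(U)+\frac{\sigma}{2N}\|W^t-U\|^2 .
\]
\end{prop}

Together the propositions give the following result, which contains Theorem~1 of \citet{kundu}.

\begin{thm}\label{thm}
Let Assumption~\ref{ass} hold.
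\begin{itemize}
\item[(a)] $\EE\big[\sum_{k=1}^N\|\nabla F_k^t(w_k^t)\|^2\big]\to0$ as $t\to\infty$.
\item[(b)] For every outcome of the sampling, the sequence $(F_\sigma(W^t))_{t\ge t_0}$ is non-increasing and has a limit $\hat F_\sigma\ge\inf F_\sigma$.
\item[(c)] Suppose that the $f_k$ are convex and that every party is active in every round. Then for every $U$ and every $T>t_0$,
\begin{equation}\label{eq:rate}
F_\sigma(W^T)-F_\sigma(U)\ \le\ \frac{D_U(W^{t_0})}{T-t_0}.
\end{equation}
Thus $F_\sigma(W^T)\to\inf F_\sigma$, and the rate is $\mathcal O(1/T)$ whenever the infimum is attained. It is attained if the level set $\mathcal C=\{H_\sigma\le H_\sigma(W^0,\Theta^0,\wg^0)\}$ is compact.
\end{itemize}
\end{thm}

Bernoulli's inequality gives $\kappa^{-E_k}\ge1+E_k\sigma/L_f$, and so
\[
c_k=\sigma+\frac{\sigma}{\kappa^{-E_k}-1}\ \le\ \sigma+\frac{L_f}{E_k}.
\]
In \eqref{eq:rate}, each party's smoothness constant is therefore divided by its own number of local steps. A slow party enlarges only its own weight.

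The restriction to $t\ge t_0$ in (b) is necessary, and the original proof also has the equality in \eqref{eq:touch} only for $t\ge1$. For example, take $N=d=L_f=1$, $f_1(w)=w^2/2$ and $\wg^0=0$, and let $\Psi$ be zero at $1$ and infinite elsewhere. Then $F_\sigma=f_1$, and round $0$ moves the model from the minimizer $0$ to $1-\kappa$.

\subsection{Limit Points, Sampling and Stragglers}

The same inequalities have further consequences, which are not needed for Theorem~\ref{thm}.

\begin{cor}\label{cor}
Let Assumption~\ref{ass} hold, let the $f_k$ be convex, and let $T>t_0$.
\begin{itemize}
\item[(a)] If all parties are always active and $F_\sigma$ has a minimizer, then $W^t$ converges to a minimizer and $F_\sigma(W^t)-\min F_\sigma=o(1/t)$.
\item[(b)] For any $p\in(0,1]$ and any $U$, the numbers $\Delta_t=\EE F_\sigma(W^t)-F_\sigma(U)$ satisfy
\[
\Delta_T\ \le\ \frac{(1-p)\Delta_{t_0}+\EE D_U(W^{t_0})}{1-p+p\,(T-t_0)} .
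\]
\item[(c)] Suppose that the $E_k\ge1$ are allowed to change from round to round. If all parties are always active and $\mathcal C$ is compact with diameter $R$, then $F_\sigma(W^T)-\min F_\sigma\le 2LR^2/(N(T-t_0))$.
\end{itemize}
\end{cor}

Part (c) concerns a variant of the algorithm for which the weights would vary with $t$. There we combine Proposition~\ref{prop:agg} with the classical recurrence used by \citet{beck} and \citet{hong}. Parts (a) and (b) of Theorem~\ref{thm} hold for this variant with no change in their proof.

\section{Conclusion}

Once party $k$ is given the weight $\sigma/(1-\kappa^{E_k})$, the convex rate of Fed+ follows from a telescoping sum, as it does for gradient descent. Inexact local solves produce no error terms, and the non-smoothness of $\Psi$ plays no role. Dropping compactness also widens the scope of the theorem. The set $\mathcal C$ is unbounded whenever all the losses are constant along a common direction, as happens in unregularized softmax regression and in least squares with fewer samples in total than features. The bound \eqref{eq:rate} still applies to these problems.

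\appendix
\section{Appendix}

The proofs follow in the order of the statements.

\subsection{Proof of Proposition~\ref{prop:party}}

Write $\phi=F_k^t$. Consider any local step $w\mapsto w^+$ of the round, and let $g=\nabla\phi(w)$. Since $\kappa\eta=1/L$ and $1-\kappa=\sigma/L$, the update \eqref{eq:step} reads $w^+=w-g/L$.

(a) The gradient of $\phi$ is $L$-Lipschitz, so
\[
\phi(w)-\phi(w^+)=\frac1L\int_0^1\langle\nabla\phi(w-sg/L),g\rangle\,ds
\ \ge\ \frac{\|g\|^2}{L}\int_0^1(1-s)\,ds=\frac{\|g\|^2}{2L}.
\]
In particular, the later steps do not increase $\phi$, and therefore
\begin{equation}\label{eq:descent}
\frac{\|g\|^2}{2L}\ \le\ \phi(w)-\phi(w_k^{t+1}).
\end{equation}
At the first step this is (a).

(b) Put $b=\frac2\sigma[\phi(w_k^{t+1})-\phi(u)]$. Convexity of $f_k$ gives
$\langle g,u-w\rangle\le\phi(u)-\phi(w)-\frac\sigma2\|w-u\|^2$. Together with \eqref{eq:descent}, this yields
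\[
\|w^+-u\|^2=\|w-u\|^2+\frac2L\Big[\langle g,u-w\rangle+\frac{\|g\|^2}{2L}\Big]
\ \le\ \kappa\|w-u\|^2-(1-\kappa)b .
\]
Thus $a(w)=\|w-u\|^2+b$ satisfies $a(w^+)\le\kappa\,a(w)$ at each of the $E_k$ steps. It follows that $a(w_k^{t+1})\le\kappa^{E_k}a(w_k^t)$, that is,
\[
(1-\kappa^{E_k})\,a(w_k^t)\ \le\ a(w_k^t)-a(w_k^{t+1}).
\]
Multiplying by $c_k/2$ gives (b). \qed

\subsection{Proof of Proposition~\ref{prop:agg}}

We must show that $r(U)=F_\sigma(U)-H^t(U)+\frac\sigma{2N}\|W^t-U\|^2$ is non-negative. The losses cancel in $r$, and so do the multiples of $\|U\|^2$ in its last two terms. Hence
\[
r(U)=\inf_{\Theta,\wg}\ \frac1N\sum_k\Big[\Psi(\theta_k)+\frac\sigma2\|u_k-\wg-\theta_k\|^2\Big]+(\text{an affine function of }U).
\]
A partial infimum of a jointly convex function is convex, so $r$ is convex. By \eqref{eq:touch}, $r(W^t)=0$ and $r(V)\le\frac\sigma{2N}\|W^t-V\|^2$ for all $V$. For $s>0$ we thus have
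\[
0=(1+s)\,r(W^t)\ \le\ s\,r(U)+r\big(W^t+s(W^t-U)\big)\ \le\ s\,r(U)+\frac{\sigma s^2}{2N}\|W^t-U\|^2 .
\]
Divide by $s$ and let $s\to0$. \qed

\subsection{Proof of Theorem~\ref{thm}}

(a) and (b). By \eqref{eq:touch} and Proposition~\ref{prop:party}(a),
\begin{equation}\label{eq:decrease}
F_\sigma(W^{t+1})\ \le\ H^t(W^{t+1})\ \le\ H^t(W^t)-\frac1{2NL}\sum_{k\in S^t}\|\nabla F_k^t(w_k^t)\|^2 .
\end{equation}
Here $H^t(W^t)=F_\sigma(W^t)$ for $t\ge t_0$, and $F_\sigma$ is bounded below, which proves (b). The gradients in \eqref{eq:decrease} are determined before $S^t$ is drawn. Summing over $t$ and taking expectations therefore gives
\[
\frac{p}{2NL}\sum_{t\ge0}\EE\Big[\sum_{k=1}^N\|\nabla F_k^t(w_k^t)\|^2\Big]\ \le\ H^0(W^0)-\inf F_\sigma<\infty ,
\]
which proves (a).

(c) Let $t\ge t_0$. Apply in turn \eqref{eq:touch}, Proposition~\ref{prop:agg}, and the average over $k$ of Proposition~\ref{prop:party}(b) with $u=u_k$:
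\begin{equation}\label{eq:key}
\begin{aligned}
F_\sigma(W^{t+1})-F_\sigma(U)
&\le H^t(W^{t+1})-F_\sigma(U)\\
&\le H^t(W^{t+1})-H^t(U)+\frac\sigma{2N}\|W^t-U\|^2\\
&\le D_U(W^t)-D_U(W^{t+1}).
\end{aligned}
\end{equation}
Sum over $t_0\le t<T$. By (b), each left side is at least $F_\sigma(W^T)-F_\sigma(U)$, and the right sides add up to at most $D_U(W^{t_0})$. This is \eqref{eq:rate}. As $U$ is arbitrary, $F_\sigma(W^T)\to\inf F_\sigma$, and taking $U$ to be a minimizer gives the rate.

Finally, $F_\sigma$ is finite and convex, hence continuous. If $\mathcal C$ is compact, then $F_\sigma$ has a minimizer $W^*$ on the projection of $\mathcal C$ to the $W$ variables. It is a global minimizer, because $F_\sigma(W^*)\le\inf_{\mathcal C}H_\sigma=\inf F_\sigma$. \qed

\subsection{Proof of Corollary~\ref{cor}}

(a) For every minimizer $U$, \eqref{eq:key} shows that $D_U(W^t)$ is non-increasing for $t\ge t_0$ and that the optimality gaps are summable. A non-increasing summable sequence is $o(1/t)$. The rest is the usual Fej\'er argument. The sequence $W^t$ is bounded, so it has a limit point, which is a minimizer by continuity. With $U$ equal to this point, the monotone sequence $D_U(W^t)$ has a subsequence tending to zero. Hence $W^t\to U$.

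(b) Fix $t\ge t_0$ and condition on the earlier rounds. Let $\overline W$ be the result that round $t$ would have if all parties were active. The last two inequalities in \eqref{eq:key} give $(H^t+D_U)(\overline W)\le F_\sigma(U)+D_U(W^t)$. The function $H^t+D_U$ is a sum of terms that each involve one party. Its conditional mean at $W^{t+1}$ is therefore
\[
p\,(H^t+D_U)(\overline W)+(1-p)(H^t+D_U)(W^t)\ \le\ pF_\sigma(U)+(1-p)F_\sigma(W^t)+D_U(W^t).
\]
Using $F_\sigma\le H^t$ and taking expectations, we get
$\Delta_{t+1}+\EE D_U(W^{t+1})\le(1-p)\Delta_t+\EE D_U(W^t)$. Summation gives
\[
(1-p)\Delta_T+p\sum_{t=t_0+1}^T\Delta_t\ \le\ (1-p)\Delta_{t_0}+\EE D_U(W^{t_0}),
\]
and each $\Delta_t$ in the sum is at least $\Delta_T$.

(c) Proposition~\ref{prop:agg} and \eqref{eq:decrease} concern a single round, so they remain valid. By \eqref{eq:touch} and \eqref{eq:decrease}, the iterates stay in $\mathcal C$. With $W^*$ as above, we thus have $\|W^t-W^*\|\le R$. Put $\delta_t=F_\sigma(W^t)-F_\sigma(W^*)$ and $G^t=(\nabla F_k^t(w_k^t))_{k=1}^N$. For $t\ge t_0$, Proposition~\ref{prop:agg} and the $\sigma$-strong convexity of the $F_k^t$ give
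\[
\delta_t\ \le\ H^t(W^t)-H^t(W^*)+\frac\sigma{2N}\|W^t-W^*\|^2\ \le\ \frac1N\langle G^t,W^t-W^*\rangle\ \le\ \frac RN\|G^t\| .
\]
We may assume $\delta_T>0$. Then for $t_0\le t<T$, \eqref{eq:decrease} implies
\[
\frac1{\delta_{t+1}}-\frac1{\delta_t}\ \ge\ \frac{\delta_t-\delta_{t+1}}{\delta_t^2}\ \ge\ \frac{N}{2LR^2}.
\]
Summing over $t$ completes the proof. \qed

\end{document}
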